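# Realizable spectral radii of two-stage iterative schemes for $K$-weak regular splittings, with application to the next generation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a two-stage scheme with a $K$-regular outer splitting and a convergent $K$-weak regular inner splitting of either type, where $K$ is a proper cone. Let $\rho_s$ be the spectral radius of its iteration matrix with $s$ inner iterations. We determine exactly which finite lists of positive numbers occur as values of $\rho_s$ when the cone and the order of the matrices are free. Every such list already occurs for a block Jacobi method with Jacobi inner iterations. For convergent schemes, the vectors with entries $1/\log(1/\rho_s)$ fill an explicit rational polyhedral cone, apart from some boundary points. This yields all linear comparison inequalities between these quantities. It also shows that realizability cannot be tested on sublists of bounded length, whereas pairwise conditions suffice for lists of numbers greater than one. The cone does matter for the whole infinite sequence: the Lorentz cone in $\mathbb R^3$ produces a sequence that no polyhedral cone produces. We apply the results to the basic reproduction number.

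**Keywords:** Two-stage iteration; Proper cone; $K$-weak regular splitting; Inverse problem; Comparison theorem; $M$-matrix; Next generation matrix.

## 1. Introduction

Consider a real linear system $Ax=b$ and two splittings $A=U-V$ and $U=F-G$. The stationary two-stage method replaces each solve in the outer iteration $Ux_{k+1}=Vx_k+b$ by $s$ steps of the inner iteration defined by $F$ and $G$. Its iteration matrix is
$$T_s=(F^{-1}G)^s+\sum_{j=0}^{s-1}(F^{-1}G)^jF^{-1}V.\tag{1.1}$$
Exact inner solves give $T_\infty=U^{-1}V$. We write $\rho_s=\rho(T_s)$ for the spectral radius.

The method goes back to Nichols [15]. For convergent regular outer splittings and convergent weak regular inner splittings of type I, Lanzkron, Rose and Szyld [12] and Frommer and Szyld [8] proved convergence for any number of inner iterations. Conditions under which $\rho_s$ decreases with $s$ are also given in [12]. Bai and Wang [1] studied monotone convergence, and Castel, Migallón and Penadés [6] compared different numbers of inner iterations for Hermitian positive definite matrices. Shekhar, Mishra and Mishra [17] extended the convergence theory to proper cones, and to inner splittings of type II satisfying $VF^{-1}G=GF^{-1}V$. They applied it to the next generation matrix of an epidemic model.

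In population dynamics, $\rho_1$ and $\rho_\infty$ appear as the growth rate and the reproduction number. These two numbers were compared by Cushing and Zhou [7], by Li and Schneider [13], and in ordered Banach spaces by Gregg and De Leenheer [10].

In this article we ask the inverse question, of which we know no earlier treatment.

> *Which lists of numbers occur as the $\rho_s$ of a single two-stage scheme? Do general cones, or splittings of type II, produce lists that nonnegative matrices do not?*

Theorem 3.5 answers both questions for finite lists of positive numbers, with no restriction on the order of the matrices. Its criterion involves only sums of the integers $\lceil k/s\rceil$.

To describe some consequences, suppose that the radii lie in $(0,1)$ and put $\nu_s=1/\log(1/\rho_s)$. Asymptotically, this is the number of outer iterations that reduce the error by a factor $e$. Every such scheme satisfies
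$$\nu_2\le \nu_3+\nu_6,\qquad \nu_2\le\nu_3+\nu_7+\nu_{42},\qquad \nu_2\le \nu_3+\nu_7+\nu_{43}+\nu_{1806},\quad\dots$$
None of these inequalities follows from conditions on proper subsets of its terms. Moreover, for $0\le\tau\le\frac12$, the triple $(\nu_1,\nu_2,\nu_3)=(1+\tau,1,1-\tau)$ occurs if and only if $\tau$ is rational.

Several tools come from earlier work. The log-convexity of the spectral radius is due to Kingman [11], and Nussbaum [16] studied extensions and cases of equality. Our use of it resembles the Manhattan curve of Burger [5] and the weight-per-symbol polytope of Marcus and Tuncel [14]. The factorization (3.3) is of a kind familiar from prefix codes [4]. Gemignani and Poloni [9] compared one-stage splittings by counting transitions along walks. The irrational rotation in Section 4 is the classical obstruction to positive realization [2].

Section 2 contains the notation and the tools. Section 3 proves the realization theorem and derives the comparison results. Section 4 treats the infinite sequence $(\rho_s)$, and Section 5 treats the next generation matrix.

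## 2. Preliminaries

A *proper cone* $K\subseteq\mathbb R^n$ is a closed, pointed, convex cone with nonempty interior. Its dual $K^*$ is also proper. We write $X\ge_K0$ if $XK\subseteq K$, and $Y\ge_KX$ if $Y-X\ge_K0$. Unit vectors are denoted by $e_t$.

A splitting $U=F-G$ with $F^{-1}\ge_K0$ is *$K$-regular* if $G\ge_K0$. It is *$K$-weak regular of type I* if $F^{-1}G\ge_K0$, and *of type II* if $GF^{-1}\ge_K0$. It is *convergent* if $\rho(F^{-1}G)<1$.

**Definition 2.1.** A *$K$-scheme* consists of a $K$-regular splitting $A=U-V$ and a convergent $K$-weak regular splitting $U=F-G$ of type I or type II. The scheme is *convergent* if $\rho_\infty<1$.

A $K$-scheme is convergent exactly when $A^{-1}$ exists and $A^{-1}\ge_K0$ (see Theorem 1.1, [17]). We assume this only where stated.

Throughout, $S$ is a finite nonempty subset of $\{1,2,\dots\}\cup\{\infty\}$.

**Definition 2.2.** A list $(r_s)_{s\in S}$ is *realizable* if some $K$-scheme, on some proper cone $K$ of some dimension, has $\rho_s=r_s$ for all $s\in S$.

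**Theorem 2.1** (Theorem 1.3.2, [3]). *If $X\ge_K0$, then $\rho(X)$ is an eigenvalue of $X$ with an eigenvector in $K$.*

In Section 4 we also use two classical facts (Chapter 2, [3]). Every nonnegative eigenvector of an irreducible nonnegative matrix is positive and belongs to the spectral radius, which is a simple eigenvalue. The eigenvalues of maximal modulus of a nonnegative matrix are its spectral radius times roots of unity.

The next two lemmas are known. We prove them in the form that we need.

**Lemma 2.2.** *Let $u\in\operatorname{int}K$ and $f\in\operatorname{int}K^*$. If $X\ge_K0$, then $\rho(X)=\lim_m(f^TX^mu)^{1/m}$. In particular, $Y\ge_KX\ge_K0$ implies $\rho(Y)\ge\rho(X)$.*

*Proof.* Suppose that $X\ge_K0$ and $f^TXu=0$. Then $Xu=0$. For any $x$ and small $\varepsilon>0$ we get $\pm\varepsilon Xx=X(u\pm\varepsilon x)\in K$, so $X=0$. By compactness, $f^TXu$ therefore lies between two fixed positive multiples of $\|X\|$ for all $X\ge_K0$. Gelfand's formula gives the limit. The last assertion follows from $Y^m\ge_KX^m$. ∎

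**Lemma 2.3** (cf. [11], [16]). *Let $X_0,\dots,X_L\ge_K0$ and $v_0,\dots,v_L\in\mathbb R^d$. Suppose that*
$$\phi(\xi)=\log\rho\Big(\sum_{k=0}^Le^{v_k\cdot\xi}X_k\Big)$$
*is finite at one point. Then $\phi$ is finite and convex on $\mathbb R^d$, and all its subgradients lie in $\operatorname{conv}\{v_0,\dots,v_L\}$.*

*Proof.* Lemma 2.2 gives $\phi(\xi+\eta)\le\phi(\xi)+\max_kv_k\cdot\eta$, so $\phi$ is finite everywhere. It also represents $\phi$ as the limit of the functions $\frac1m\log f^T(\sum_ke^{v_k\cdot\xi}X_k)^mu$. These are convex, because a nonnegative combination of exponentials is log-convex. Finally, a subgradient $y$ satisfies $y\cdot\eta\le\max_kv_k\cdot\eta$ for all $\eta$, which places it in the convex hull. ∎

## 3. Main Results

The first subsection solves the inverse problem. The second describes its solution for convergent schemes in terms of inequalities.

### 3.1. Realization Results

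For matrices $H$ and $B$ with $\rho(H)<1$, put
$$W_s=H^s+B\sum_{j=0}^{s-1}H^j,\qquad W_\infty=B(I-H)^{-1}.\tag{3.1}$$
We first bring both types of inner splitting to this form.

**Lemma 3.1.** *For every $K$-scheme there are matrices $H$ and $B$ with $\rho(H)<1$, both leaving $K$ invariant or both leaving $K^*$ invariant, such that $\rho_s=\rho(W_s)$ for all $s\le\infty$. They commute if $VF^{-1}G=GF^{-1}V$.*

*Proof.* For type I, take $H=(F^{-1}G)^T$ and $B=(F^{-1}V)^T$. These leave $K^*$ invariant, and $W_s=T_s^T$.

For type II, take $H=GF^{-1}$ and $B=VF^{-1}$, and put $R=F^{-1}\sum_{j<s}H^j$. Then $T_s=I-RA$ and $W_s=I-AR$, and the products $RA$ and $AR$ have the same eigenvalues. The last assertion is immediate in both cases. ∎

When working with $H$ and $B$, we denote their invariant cone again by $K$. If $F=I$, we take $H=G$ and $B=V$.

We now introduce the schemes that will realize every list. A *pattern* is a nonempty finite sequence $w=(k_1,\dots,k_m)$ of positive integers. With the convention $\lceil k/\infty\rceil=1$, put
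$$N_s(w)=\sum_{i=1}^m\Big\lceil\frac{k_i}{s}\Big\rceil .$$
Let $n=k_1+\dots+k_m$, let $\theta>0$, and let $P$ be the cyclic shift $Pe_j=e_{j+1}$, with indices modulo $n$. Divide $1,\dots,n$ into consecutive blocks of sizes $k_1,\dots,k_m$. The *cyclic scheme* $C(w,\theta)$ has
$$A=I-\theta P,\qquad F=I,\qquad V=\theta P-G,$$
where $G$ is $\theta P$ with the last column of each block replaced by zero. Since $G$ is nilpotent, this is an $\mathbb R^n_+$-scheme. For $m\ge2$, it is the block Jacobi method with Jacobi inner iterations.

**Lemma 3.2.** *The scheme $C(w,\theta)$ has $\rho_s=\theta^{\,n/N_s(w)}$ for all $s\le\infty$.*

*Proof.* Let $d\ge1$ be the distance from an index $j$ to the first index of the next block. Then (3.1) gives $W_se_j=\theta^{\min(s,d)}e_{j+\min(s,d)}$. Every orbit of this map on indices visits the first index of every block, so the map has exactly one cycle. This cycle goes once around the indices and takes $\lceil k_i/s\rceil$ steps in block $i$. It therefore has length $N_s(w)$ and weight $\theta^n$. ∎

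Repeating $w$ does not change these radii, so we may always arrange that $m\ge2$.

Next we encode all the radii $\rho_t$, $t\in S$, of an arbitrary scheme in one matrix polynomial. Let $L$ be the least common multiple of the finite elements of $S$, with $L=1$ if there are none. Define vectors in $\mathbb Z^S$ by
$$v_k=\big(\lceil k/t\rceil\big)_{t\in S}\quad(k\ge1),\qquad v_0=(L/t)_{t\in S},$$
where $L/\infty=0$. Thus $v_{k+L}=v_k+v_0$ for $k\ge1$. For $z=(z_t)_{t\in S}$, write $z^v=\prod_tz_t^{v(t)}$ and put
$$M(z)=z^{v_0}H^L+\sum_{k=1}^Lz^{v_k}BH^{k-1}.\tag{3.2}$$
Let $M_t(\zeta)$ be the value of $M$ when $z_t=\zeta$ and all other variables equal $1$.

**Lemma 3.3.** *If $\rho_t>0$, then $\rho(M_t(\zeta))<1$ for $0\le\zeta<1/\rho_t$, and $\rho(M_t(1/\rho_t))=1$.*

*Proof.* We have
$$I-M_t(\zeta)=\begin{cases}(I-\zeta W_t)\displaystyle\sum_{i=0}^{L/t-1}(\zeta H^t)^i,&t<\infty,\\[2mm](I-\zeta W_\infty)(I-H^L),&t=\infty.\end{cases}\tag{3.3}$$
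Both identities follow by expansion. In the first, write $k-1=it+j$ with $0\le j<t$, so that $\lceil k/t\rceil=i+1$.

Let $0\le\zeta<1/\rho_t$. For finite $t$, the inequality $W_t\ge_KH^t$ gives $\rho(\zeta H^t)<1$. Hence in both cases the two factors in (3.3) are nonsingular. By Theorem 2.1, $\rho(M_t(\zeta))\ne1$. This spectral radius is continuous in $\zeta$, and it is less than $1$ at $\zeta=0$, where the matrix is $0$ or $H^L$. So it is less than $1$ on the whole interval.

At $\zeta=1/\rho_t$, the first factor is singular. The spectral radius is then at least $1$, and it equals $1$ by continuity. ∎

The next lemma extracts a real inequality from convexity, and an arithmetic condition from its case of equality.

**Lemma 3.4.** *Suppose that a $K$-scheme of order $n$ has $\rho_t>0$ for all $t\in S$, and put $\gamma_t=-\log\rho_t$. For each $s\in S$ there is $y\in\operatorname{conv}\{v_0,\dots,v_L\}$ such that*
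$$y_s>0,\qquad\gamma_ty_t\le\gamma_sy_s\quad(t\in S).\tag{3.4}$$
*If equality holds for some $t\neq s$, then $p\gamma_s=q\gamma_t$ for integers $p,q$, not both zero, with $|p|,|q|\le nL$.*

*Proof.* Let $\phi(\xi)=\log\rho(M(z))$, where $z_t=e^{\xi_t}$. By Lemma 3.3, $\phi(\gamma_te_t)=0$, and $\phi(\gamma e_t)<0$ for $\gamma<\gamma_t$. By Lemma 2.3, $\phi$ has a subgradient $y$ at $\gamma_se_s$ in the stated convex hull. Thus
$$\phi(\xi)\ge y\cdot\xi-\gamma_sy_s\quad\text{for all }\xi.\tag{3.5}$$
Taking $\xi=(\gamma_s-1)e_s$ and $\xi=\gamma_te_t$ gives (3.4).

Suppose that $\gamma_ty_t=\gamma_sy_s$ with $t\ne s$. On the segment joining $\gamma_se_s$ to $\gamma_te_t$, convexity gives $\phi\le0$, while (3.5) gives $\phi\ge0$. Hence $1$ is an eigenvalue of $M$ along this segment.

Set the variables other than $z_s,z_t$ equal to $1$ and write $\det(I-M)=\sum d_{ab}z_s^az_t^b$. This polynomial has degree at most $nL$ in each variable. Its constant term is $1$, because at least one of $s,t$ is finite. We have shown that
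$$\sum_{a,b}d_{ab}\,e^{a\gamma_s}\,e^{\tau(b\gamma_t-a\gamma_s)}=0\qquad(0\le\tau\le1).$$
Exponentials with distinct exponents are linearly independent. So two different pairs $(a,b)$ and $(a',b')$ have $b\gamma_t-a\gamma_s=b'\gamma_t-a'\gamma_s$. Take $p=a-a'$ and $q=b-b'$. ∎

We can now prove the main result.

**Theorem 3.5** (Realization Theorem). *For a finite list $(r_s)_{s\in S}$ of positive numbers, the following are equivalent.*

*(i) The list is realizable.*

*(ii) For each $s\in S$ there is a pattern $w$ such that*
$$r_s^{N_s(w)}\le r_t^{N_t(w)}\qquad\text{for all }t\in S.\tag{3.6}$$

*(iii) The list is realized by a direct sum of $|S|$ cyclic schemes.*

*Proof.* The implication (iii) ⇒ (i) is trivial.

(ii) ⇒ (iii). For each $s$, take a pattern $w$ satisfying (3.6) and choose $\theta$ so that $C(w,\theta)$ has $\rho_s=r_s$. By Lemma 3.2, this scheme has $\rho_t=r_s^{N_s(w)/N_t(w)}\le r_t$ for all $t\in S$. Each radius of a direct sum is the maximum of the corresponding radii of the summands. So the direct sum over $s$ realizes the list.

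(i) ⇒ (ii). Fix $s$ and put $\gamma_t=-\log r_t$. We need a pattern with $\gamma_tN_t(w)\le\gamma_sN_s(w)$ for all $t$.

*Step 1: an integer solution of (3.4).* Take $y=\sum_{k=0}^L\mu_kv_k$ from Lemma 3.4. Regard (3.4) and the conditions $\mu_k\ge0$ as homogeneous linear inequalities in $\mu$. If $\gamma_ty_t=\gamma_sy_s$ with $t\ne s$, then $(\gamma_s,\gamma_t)$ is a real multiple of an integer vector, by Lemma 3.4. Hence the inequalities that are tight at $\mu$, read as equations, define a subspace with rational equations.

Rational points are dense in this subspace, and those close to $\mu$ satisfy the remaining inequalities strictly. Clearing denominators gives nonnegative integers $m_0,\dots,m_L$ such that $x=\sum m_kv_k$ satisfies
$$x_s>0,\qquad\gamma_tx_t\le\gamma_sx_s\quad(t\in S).\tag{3.7}$$

*Step 2: a pattern.* Suppose that $m_k>0$ for some $k\ge1$. Form the pattern with $m_k$ copies of $k$ for $1\le k\le L$, and add $m_0L$ to one entry. Then $N_t(w)=x_t$ for all $t$, as required.

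Otherwise $x=m_0v_0$, so $m_0>0$ and $s$ is finite. For every $j\ge1$, the pattern $w=(jL)$ then satisfies the required inequality for all finite $t$. If $\infty\in S$, we also need $\gamma_\infty\le\gamma_sjL/s$. Here (3.7) with $t=\infty$ gives $\gamma_s\ge0$. If $\gamma_s>0$, a large $j$ works. If $\gamma_s=0$, Lemma 3.3 gives $\rho(M(1,\dots,1))=1$. The same lemma with $t=\infty$ then excludes $\rho_\infty<1$, so $\gamma_\infty\le0$. ∎

The following consequence contains the known threshold property of the pair $(\rho_1,\rho_\infty)$ from [7, 10, 13], in finite dimensions.

**Corollary 3.6.** *The entries of a realizable list of positive numbers are all less than $1$, all equal to $1$, or all greater than $1$.*

*Proof.* By (3.6), $r_s\ge1$ forces every $r_t\ge1$, and $r_s>1$ forces every $r_t>1$. ∎

**Remark 3.1.** Zero radii occur only in a degenerate case. Take $S=\{t,\infty\}$ with $t$ finite, so that $M_\infty(0)=H^t$ and $M_\infty(1)=W_t$. If $\rho_t=0$, then $\rho(M_\infty(\zeta))\le\max(1,\zeta)\rho_t=0$ for all $\zeta\ge0$, and Lemma 3.3 forces $\rho_\infty=0$. If $\rho_\infty=0$, the proof of that lemma gives $\rho(M_\infty(\zeta))<1$ for all $\zeta\ge0$. The coefficients of the characteristic polynomial are then bounded polynomials in $\zeta$, and so they are constant. Thus a scheme with a zero radius has $\rho_\infty=0$ and $\rho_t=\rho(H)^t$ for all finite $t$. These values are attained by a scalar scheme with $V=0$.

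### 3.2. Comparison Results

Call $\nu\in(0,\infty)^S$ a *profile* if the list $(e^{-1/\nu_s})_{s\in S}$ is realizable. The profiles are thus the vectors $(1/\log(1/\rho_s))_{s\in S}$ of convergent schemes whose radii on $S$ are positive. By Theorem 3.5, $\nu$ is a profile exactly when each $s\in S$ has a pattern $w$ with
$$\frac{N_t(w)}{N_s(w)}\le\frac{\nu_t}{\nu_s}\qquad(t\in S).\tag{3.8}$$

Let $\Gamma_s$ be the convex cone generated by $v_0,\dots,v_L$ and the vectors $e_t$ with $t\ne s$. Then
$$\Gamma=\bigcap_{s\in S}\Gamma_s$$
is a rational polyhedral cone containing every $v_k$. The next result identifies it with the set of profiles, up to boundary points.

**Theorem 3.7.**

*(i) Every profile belongs to $\Gamma$.*

*(ii) Every positive vector in $\Gamma$ whose entries have rational ratios is a profile.*

*(iii) The interior of $\Gamma$ is nonempty. Each of its points is the profile of a block Jacobi method, with Jacobi inner iterations, for an irreducible nonsingular $M$-matrix.*

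*In particular, $\Gamma$ is the closure of the set of profiles.*

*Proof.* (i) The vector $N(w)=(N_t(w))_t$ is a nonnegative combination of $v_0,\dots,v_L$. By (3.8), the difference $\nu-\nu_sN(w)/N_s(w)$ is nonnegative and vanishes at $s$. Hence $\nu\in\Gamma_s$.

(ii) Condition (3.8) is invariant under scaling, so we may assume that $\nu$ is rational. A rational point of $\Gamma_s$ is a nonnegative rational combination of the generators. Dropping the terms $e_t$ and clearing denominators gives a solution of (3.7) with $\gamma_t=1/\nu_t$. Since $\gamma_s>0$, Step 2 of the proof of Theorem 3.5 applies without reference to any scheme, and it supplies the pattern.

(iii) For $k\ge1$, the difference $v_{k+1}-v_k$ is the indicator vector of the finite elements of $S$ that divide $k$. For finite $k\in S$ these vectors form a triangular system. Together with $v_1$ they span $\mathbb R^S$, so $\Gamma$ has interior points.

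Let $\nu$ be an interior point and put $r_s=e^{-1/\nu_s}$. For each $s$, decrease all the other coordinates slightly to obtain a positive point of $\Gamma$ with rational ratios. By (ii), there is a pattern $w_s$ for which (3.8) is strict for all $t\ne s$. We may assume that $w_s$ has at least two entries.

Form the direct sum of the schemes $C(w_s,\theta_s)$, where $\theta_s$ is chosen so that the summand indexed by $s$ has $\rho_s=u_s$. By strictness, there is $\delta>0$ such that the direct sum has the list of radii $u$ whenever $\|u-r\|_\infty\le\delta$.

Now add $\varepsilon>0$ to every entry of $V$ outside the diagonal blocks of the block Jacobi partition. This makes $A$ irreducible. The new list of radii $g(u)$ is continuous in $u$, and $\|g(u)-u\|_\infty\le\delta$ on the cube if $\varepsilon$ is small. Brouwer's theorem, applied to $u\mapsto r+u-g(u)$, gives a point with $g(u)=r$. There $\rho(G+V)=\rho_1<1$ by Corollary 3.6. Hence $A=I-G-V$ is a nonsingular $M$-matrix. ∎

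The dual description gives a finite test for a proposed comparison theorem.

**Theorem 3.8.** *Let $s\in S$, and let $a_t\ge0$ for $t\in S\setminus\{s\}$. The inequality*
$$\nu_s\le\sum_{t\ne s}a_t\nu_t\tag{3.9}$$
*holds for every profile if and only if*
$$\Big\lceil\frac ks\Big\rceil\le\sum_{t\ne s}a_t\Big\lceil\frac kt\Big\rceil\qquad\text{for all }k\ge1.\tag{3.10}$$
*Equivalently, (3.9) holds for the vectors $v_0,\dots,v_L$. Finitely many such inequalities, with rational coefficients, define $\Gamma$ within $\mathbb R^S_+$.*

*Proof.* Each $v_k$ with $k\ge1$ is the profile of $C((k),e^{-1/k})$, so (3.10) is necessary. Condition (3.10) gives (3.9) for $v_1,\dots,v_L$, and also for $v_0=\lim_jv_{jL}/j$. If (3.9) holds for these vectors, it holds on $\Gamma_s$, and hence for every profile.

By the Minkowski–Weyl theorem, $\Gamma_s$ is defined by finitely many rational inequalities $c\cdot\nu\ge0$. Since $e_t\in\Gamma_s$, we have $c_t\ge0$ for $t\ne s$. If $c_s\ge0$, the inequality holds on all of $\mathbb R^S_+$. Otherwise it has the form (3.9). ∎

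**Corollary 3.9.** *Consider a convergent $K$-scheme with $\rho_\infty>0$, and positive integers $s,t_1,\dots,t_m$.*

*(i) If $\frac1s\le\frac1{t_1}+\dots+\frac1{t_m}$, then $\nu_s\le\nu_{t_1}+\dots+\nu_{t_m}$.*

*(ii) We have $\nu_\infty\le\nu_s$ and $s\nu_s\le\nu_1+(s-1)\nu_\infty$.*

*Proof.* In (i), $\sum_i\lceil k/t_i\rceil$ is an integer that is at least $k/s$. In (ii), use $1\le\lceil k/s\rceil$ and $s\lceil k/s\rceil\le k+s-1$. ∎

The case $m=1$ of (i) is the monotonicity studied in [12].

For the first three radii, the solution is fully explicit. It shows that boundary points of $\Gamma$ can be missing.

**Theorem 3.10.** *A positive vector $(\nu_1,\nu_2,\nu_3)$ is a profile if and only if*
$$\nu_3\le\nu_2,\qquad\nu_1\le2\nu_2,\qquad\nu_1\le3\nu_3,\qquad2\nu_2\le\nu_1+\nu_3,\tag{3.11}$$
*and $\nu_1/\nu_2$ is rational in case the last inequality is an equality. In that case, if $\nu_1/\nu_2=p/q$ in lowest terms, every realization on any proper cone has order $n\ge p/6$.*

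*Proof.* Every $v_k$ satisfies (3.11). For the last inequality, use $2\lceil k/2\rceil\le k+1$. So (3.11) is necessary by Theorem 3.8.

Suppose that a scheme of order $n$ has $2\nu_2=\nu_1+\nu_3$. Take $y$ from Lemma 3.4 with $s=2$ and $L=6$. Then
$$2y_2\le y_1+y_3\le\frac{\nu_1+\nu_3}{\nu_2}\,y_2=2y_2.$$
So equality holds in (3.4) for $t=1$. By the lemma, $\nu_1/\nu_2$ is a quotient of two positive integers not exceeding $6n$.

For sufficiency we verify (3.8). The pattern $(6)$ works for $s=1$. The pattern $(1)$ works for $s=3$, since (3.11) implies $\nu_1\ge\nu_2\ge\nu_3$.

For $s=2$, a pattern with $a$ ones and $b$ threes has $N_1/N_2=1+\tau$ and $N_3/N_2=1-\tau$, where $\tau=b/(a+2b)$. Every rational $\tau\in[0,\frac12]$ arises in this way. We need one between $\tau_0=1-\nu_3/\nu_2\ge0$ and $\tau_1=\nu_1/\nu_2-1$. The inequalities $2\nu_2\le\nu_1+\nu_3\le4\nu_3$ give $\tau_0\le\min(\tau_1,\frac12)$. This is strict unless $2\nu_2=\nu_1+\nu_3$, and in that case $\tau_0=\tau_1$ is rational by hypothesis. ∎

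Thus no fixed order suffices to realize all possible triples $(\rho_1,\rho_2,\rho_3)$, even if every proper cone is allowed.

Classical comparison theorems relate two spectral radii at a time. We close this subsection by showing that no bounded number is enough.

**Theorem 3.11.** *For every $m\ge1$ there are a set $S$ of $m+2$ positive integers and a list in $(0,1)^S$ that is not realizable, although each of its proper sublists is.*

*Proof.* Take Sylvester's sequence $c_0=2$, $c_{i+1}=c_0\cdots c_i+1$. Put $L=c_0\cdots c_m$ and $S=\{2,c_1,\dots,c_m,L\}$. Induction on $m$ gives
$$\frac12=\frac1{c_1}+\dots+\frac1{c_m}+\frac1L.\tag{3.12}$$
As in Corollary 3.9(i), the functional $\ell(x)=\sum_{t\ne2}x_t-x_2$ is therefore nonnegative on profiles. Also $\ell(v_L)=0$.

Multiplying (3.12) by $L$ shows that $L/c_i\equiv-1\pmod{c_i}$ for $1\le i\le m$. Put $k_0=L/2$ and $k_i=L/2+L/c_i$. These integers are odd and less than $L$. For $1\le j\le m$, the residue of $k_i$ modulo $c_j$ is $-1$ if $i=j$, and $0$ otherwise. The vectors of rounding errors $d_i=v_{k_i}-(k_i/L)v_L$ are therefore
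$$d_0=\tfrac12e_2+\tfrac12e_L,\qquad d_i=\tfrac12e_2+\tfrac1{c_i}e_{c_i}+\big(\tfrac12-\tfrac1{c_i}\big)e_L\quad(1\le i\le m).$$
They are $m+1$ independent vectors in $\ker\ell$. Consequently $v_L,v_{k_0},\dots,v_{k_m}$ lie in $\ker\ell$ and span it.

Let $y$ be the sum of these $m+2$ vectors, and put $\nu=y+\varepsilon e_2$ with a small rational $\varepsilon>0$. Since $\ell(\nu)<0$, the vector $\nu$ is not a profile.

Outside the coordinate $2$, it agrees with $y$, which is a profile by Theorem 3.7(ii). Outside any other coordinate $t$, it agrees with $y+\varepsilon(e_2+e_t)$. This vector lies in $\ker\ell$, and for small $\varepsilon$ it is a positive combination of the spanning vectors. By Theorem 3.7(ii), it too is a profile. ∎

## 4. The Whole Sequence

Theorem 3.5 shows that finitely many radii cannot distinguish a general cone from an orthant. We now consider the entire sequence $(\rho_s)$. Note that
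$$W_s=W_\infty+(I-W_\infty)H^s,\tag{4.1}$$
so $\rho_s\to\rho_\infty$.

We first solve the inverse problem under the commutation hypothesis of [17]. It permits only the sequences of diagonal matrices.

**Theorem 4.1.** *If a $K$-scheme of order $n$ satisfies $VF^{-1}G=GF^{-1}V$, then there are at most $n$ pairs $(h_i,q_i)\in[0,1)\times[0,\infty)$ such that*
$$\rho_s=\max_i\big(q_i+(1-q_i)h_i^s\big)\qquad(s=1,2,\dots).$$
*Conversely, every sequence of this form belongs to a scheme of diagonal matrices.*

*Proof.* By Lemma 3.1, $HB=BH$. Consider the pairs $(h,b)$ such that $Hx=hx$ and $Bx=bx$ for some nonzero $x\in K$. There are at most $n$ of them, and they satisfy $0\le h<1$ and $b\ge0$. With $q=b/(1-h)$, each pair gives the eigenvalue $q+(1-q)h^s$ of $W_s$.

It remains to show that $\rho_s$ is one of these eigenvalues. The cone $K_1=K\cap\ker(W_s-\rho_sI)$ is nonzero, proper in its span, and invariant under $H$ and $B$. Theorem 2.1, applied to $H$ on $K_1$, gives a nonzero cone $K_2=K_1\cap\ker(H-hI)$. Applied to $B$ on $K_2$, it gives the required common eigenvector.

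For the converse, take $F=I$, $G=\operatorname{diag}(h_i)$ and $V=\operatorname{diag}(q_i(1-h_i))$. ∎

In the convergent case these sequences are log-convex. The scheme $C((3),\theta)$ with $\theta<1$ has $(\rho_1,\rho_2,\rho_3)=(\theta,\theta^{3/2},\theta^3)$, which is not log-convex. So the commutation hypothesis already excludes some lists of length three.

The next result is an asymptotic restriction that holds on every polyhedral cone.

**Theorem 4.2.** *Let $K$ be polyhedral, and consider a $K$-scheme with $0<\rho_\infty<1$. For every $\lambda>0$, the sequence $\lambda^{-s}(\rho_s-\rho_\infty)$ has finitely many limit points in $[-\infty,\infty]$.*

*Proof.* We show that the sequence converges in $[-\infty,\infty]$ along each residue class modulo some integer. This property is preserved by finite maxima.

The cone of Lemma 3.1 is polyhedral, so it equals $Z\mathbb R^N_+$ for a matrix $Z$ with nonzero columns. There are nonnegative matrices $\tilde H,\tilde B$ with $HZ=Z\tilde H$ and $BZ=Z\tilde B$. The vector $Z\mathbf 1$ is interior to the cone, and $Z^Tf>0$ for $f$ interior to its dual. Lemma 2.2 therefore gives $\rho(\tilde H)=\rho(H)$ and $\rho(\tilde W_s)=\rho(W_s)$ for all $s\le\infty$. So we may assume that $H$ and $B$ are nonnegative.

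In the Frobenius normal form of $H+B$, all the $W_s$ are block triangular. For large $s$, only the diagonal blocks that attain $\rho_\infty$ can attain $\rho_s$. So we may also assume that $H+B$ is irreducible.

Put $Q=W_\infty$ and $q=\rho_\infty$. The matrix $H+B/q$ is irreducible, and
$$I-H-B/q=(I-Q/q)(I-H).$$
A nonnegative left eigenvector $y$ of $Q$ for $q$ thus satisfies $y^T(H+B/q)=y^T$. Hence $y>0$, $y^TH\le y^T$ and $\rho(H+B/q)=1$. Let $p>0$ be a right Perron vector of $H+B/q$. Then $\ker(Q-qI)$ is spanned by $x=(I-H)p=Bp/q\ge0$. Normalize so that $y^Tx=1$.

Choose $x_s\ge0$ with $W_sx_s=\rho_sx_s$ and $y^Tx_s=1$. These vectors are bounded, and their limit points lie in $\ker(Q-qI)$, so $x_s\to x$. By (4.1),
$$\rho_s-q=(1-q)\,y^TH^sx_s.\tag{4.2}$$

The sequence $g_s=y^TH^sx$ is nonincreasing, because $y^TH\le y^T$. Since $\sum_jH^jx=p>0$, some partial sum $p'=\sum_{j<J}H^jx$ is positive. Then $Jg_s\ge y^TH^sp'\ge c\|H^s\|$ for a constant $c>0$. Thus $g_s$ lies between two positive multiples of $\|H^s\|$, and (4.2) gives
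$$\rho_s-q=(1-q+o(1))\,g_s.$$

If $H$ is nilpotent, this is eventually zero. Otherwise let $h=\rho(H)$, and let $a+1$ be the largest size of a Jordan block for an eigenvalue of modulus $h$. These eigenvalues are $h$ times roots of unity. So $H^s/(s^ah^s)$ has a nonzero limit along each residue class modulo some integer. Along each such class, $(\rho_s-q)/(s^ah^s)$ then has a positive limit. The claim follows. ∎

This restriction fails for a cone in dimension three.

**Theorem 4.3.** *Let $K=\{x\in\mathbb R^3:x_1\ge(x_2^2+x_3^2)^{1/2}\}$ and $u=(1,1,0)^T$. The matrices*
$$F=I,\qquad G=\frac1{10}\begin{pmatrix}5&0&0\\0&3&-4\\0&4&3\end{pmatrix},\qquad V=\frac{13}{80}\,uu^T$$
*define a convergent $K$-scheme. No scheme on a polyhedral cone of any dimension has the same sequence $(\rho_s)_{s\ge1}$.*

*Proof.* The matrix $2G$ is a rotation about the axis of $K$, and $u\in K=K^*$. Hence $G,V\ge_K0$ and $\rho(G)=\frac12$.

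With $\omega=(3+4i)/5$, we have $u^TG^ju=2^{-j}(1+\operatorname{Re}\omega^j)$. Put $y^T=\frac{13}{40}u^T(I-G)^{-1}$. Summing over $j\ge s$ gives
$$y^TG^su=\frac{2^{-s}}{20}\Big(13+\operatorname{Re}\big((7+4i)\omega^s\big)\Big).$$
In particular $y^Tu=1$. So $W_\infty=\frac12uy^T$ has the simple eigenvalue $\rho_\infty=\frac12$, and its other eigenvalues are zero. First-order perturbation of this eigenvalue in (4.1) gives $\rho_s=\frac12+\frac12y^TG^su+O(4^{-s})$. That is,
$$2^s(\rho_s-\rho_\infty)=\frac1{40}\Big(13+\operatorname{Re}\big((7+4i)\omega^s\big)\Big)+O(2^{-s}).$$
The number $\omega$ is not a root of unity, since $\omega+\bar\omega=6/5$ is not an algebraic integer. Hence the limit points fill a nondegenerate interval. A scheme on a polyhedral cone with the same sequence would have $\rho_\infty=\frac12$ and would contradict Theorem 4.2. ∎

## 5. Next Generation Matrix

Let $\mathcal B\ge0$ be the matrix of new infections in a compartmental model, and let the transition matrix $\mathcal A$ be a nonsingular $M$-matrix. Take $U=\mathcal A$, $V=\mathcal B$, and a weak regular splitting $\mathcal A=F-G$ of either type. Then
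$$\rho_\infty=\rho(\mathcal B\mathcal A^{-1})=R_0$$
is the basic reproduction number, which we assume positive.

The matrices $T_s$ with finite $s$ are formed without inverting $\mathcal A$. By Corollary 3.6 and Remark 3.1, each $\rho_s$ decides whether $R_0$ is less than, equal to, or greater than $1$. Every realizable list of positive numbers arises from such a pair $(\mathcal A,\mathcal B)$, because $U$ is a nonsingular $M$-matrix in a cyclic scheme.

Above the threshold, in contrast with Theorem 3.11, pairwise conditions are enough.

**Theorem 5.1.** *A finite list $(r_s)_{s\in S}$ of numbers greater than $1$ is realizable if and only if*
$$r_s\le r_t^{\lceil s/t\rceil}\qquad\text{for all }s,t\in S\text{ with }s<\infty.$$

*Proof.* For finite $s$ we have $\lceil k/t\rceil\le\lceil k/s\rceil\lceil s/t\rceil$, and so $N_t(w)\le\lceil s/t\rceil N_s(w)$. Since $r_t>1$, (3.6) implies the stated condition.

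Conversely, the condition is exactly (3.6) for the pattern $(s)$. For $s=\infty$, the pattern $(k)$ satisfies (3.6) when $k$ is large. ∎

Thus, when $R_0>1$, finitely many radii $\rho_s$ with $s<\infty$ give no upper bound for $R_0$. Every value at least as large as their maximum is compatible with them.

Below the threshold, two radii give an enclosure that cannot be improved.

**Theorem 5.2.** *Let $0<R_0<1$ and $2\le s<\infty$. Then*
$$\frac{s\nu_s-\nu_1}{s-1}\le\frac1{\log(1/R_0)}\le\nu_s.\tag{5.1}$$
*Conversely, given positive numbers with $\nu_s<\nu_1\le s\nu_s$, every value strictly between the two bounds occurs for some pair $(\mathcal A,\mathcal B)$ and some inner splitting with these $\nu_1$ and $\nu_s$.*

*Proof.* The bounds are Corollary 3.9(ii). For the converse, let $\nu_\infty$ lie strictly between them. We verify (3.8) on $S=\{1,s,\infty\}$. The pattern $(js)$ with large $j$ works for the index $1$, and the pattern $(1)$ works for the index $\infty$.

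For the index $s$, choose positive integers $p<q$ with
$$\frac{s\nu_s-\nu_1}{(s-1)\nu_s}\le\frac pq\le\frac{\nu_\infty}{\nu_s}.$$
Take the pattern with $p-1$ ones and one entry $(q-p)s+1$. It has $N_\infty=p$, $N_s=q$ and $N_1=sq-(s-1)p$, so it satisfies (3.8). ∎

### 5.1. Numerical Illustration

Take the $4\times4$ matrices $\mathcal A$ and $\mathcal B$ printed in Section 5.1 of [17], with the Jacobi inner splitting $F=\operatorname{diag}(\mathcal A)$. The table gives rounded values for these data and for transmission reduced to one fifth.

| New infections | $\rho_1$ | $\rho_2$ | $R_0$ |
|---|---|---|---|
| $\mathcal B$ | 1.661 | 1.944 | 3.933 |
| $0.2\,\mathcal B$ | 0.9593 | 0.9306 | 0.787 |

In the first row, $\rho_1$ and $\rho_2$ imply only that $R_0\ge\rho_2$, by Theorem 5.1. In the second row, $\nu_1\approx24.09$ and $\nu_2\approx13.89$, and (5.1) gives $0.76<R_0<0.94$.
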